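\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Posterior propriety and moments for the Dhillon distribution\\ from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the main result of Ramos, Achire Quispe, Oliveira and Achcar on the Dhillon distribution. The result states that the Jeffreys and reference posteriors are proper whenever two observations differ, that their moments are finite under conditions on the sample, and that the maximal data information prior never gives a proper posterior. We obtain all the convergence statements from one elementary inequality by choosing its exponents. No integral has to be evaluated, and the parameter space is not divided into regions. The argument also removes one of the two hypotheses previously imposed for the moments of the scale parameter, and a matching lower bound determines exactly which of these moments are finite.
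\end{abstract}

\section{Introduction}

The risk of failure of many components rises to a peak and then declines, a pattern that the Weibull and Gamma models cannot reproduce. Dhillon \cite{dhillon} proposed the hazard rate
\[
h(t)=\frac{\beta\theta t^{\beta-1}}{1+\theta t^\beta},\qquad t>0,\quad \beta,\theta>0,
\]
which has this shape when $\beta>1$. The usual objective priors for $(\beta,\theta)$ are improper, so the existence of the posterior and of its moments requires proof. The question is not a formality: in the Weibull model, such priors can give a proper posterior with an infinite mean \cite{weibull}.

Ramos et al.\ \cite{ramos} studied the Jeffreys prior \cite{jeffreys}, the reference prior \cite{bb} and the maximal data information prior (MDIP) \cite{zellner}. Their central result, Proposition~4.1, is that the posterior given by the first two is proper if $n\ge2$ and the observations are not all equal. They add that all posterior moments of $\beta$ are then finite, and that the $m$-th moment of $\theta$ is finite if some observation is below $1$ and at least $m+1$ are above $1$ (Propositions~B.1 and~B.2). The MDIP posterior is always improper (Proposition~4.3). To prove propriety they evaluate a parametric rational integral in closed form and examine the resulting expression at zero and at infinity. For the moments of $\theta$ they use a separate argument, with four regions and a different estimate on each.

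Other routes to propriety are available because the Dhillon law is the log-logistic law, whose objective priors were also studied by Abbas and Tang \cite{abbas}. Vallejos and Steel \cite{vallejos} and Rubio and Yu \cite{rubio} treat the logistic distribution as a scale mixture of normals, and Corollary~2 of \cite{rubio}, with $q=2$, already covers the propriety statement. One can also take two standardized log-observations as the variables of integration, in the manner of Berger, Pericchi and Varshavsky \cite{bpv}. This bivariate substitution reduces propriety to the finiteness of $E|Z_1-Z_2|^{n-1}$ for independent logistic variables. However, a bound that retains only two observations cannot control any moment of $\theta$ of order two or more.

We prove propriety and both moment statements together, using only the inequality $x^{1+a}\le(1+x)^2$ for $|a|<1$ and a rescaling of $\theta$. The endpoint cases $a=\pm1$ and the case $a=0$ of this inequality appear in \cite{ramos}, as does the rescaling. What we add is the use of fractional exponents, one for each observation, chosen so that a single bound holds on the whole parameter space. Comparing a denominator with such monomials is a standard device for Mellin transforms; see Nilsson and Passare \cite{np}. Related power counting was applied to posterior moments in binary regression by Karaku\c{s} and Ey\"upo\u{g}lu \cite{ke}. Our proofs use no result from these papers.

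The note proceeds as follows. Section~2 fixes the notation. Section~3 proves the inequality and applies it to the three priors, and Section~4 contains closing comments. Appendix~A derives the priors for completeness, and Appendix~B shows that the method is sharp.

\section{Background and properties}

A lifetime $T\sim\mathrm{Dhillon}(\beta,\theta)$ has survival function $(1+\theta t^\beta)^{-1}$ and density
\begin{equation}\label{density}
f(t;\beta,\theta)=\frac{\beta}{t}\,g(\theta t^\beta),
\qquad\text{where}\quad g(x)=\frac{x}{(1+x)^2}.
\end{equation}
Let $\boldsymbol t=(t_1,\dots,t_n)$ be a complete sample, labelled so that $0<t_1\le\dots\le t_n$. Ties are allowed. The condition that $n\ge2$ and the observations are not all equal is simply $t_1<t_n$. Up to a factor free of the parameters, the likelihood is
\begin{equation}\label{likelihood}
L(\beta,\theta\mid\boldsymbol t)\propto\beta^n\prod_{i=1}^n g(x_i),
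\qquad x_i=\theta t_i^\beta .
\end{equation}

\section{Bayesian Inference}

A prior $\pi$ gives a proper posterior when $\pi L$ has a finite integral. All our integrands are positive, so Tonelli's theorem allows us to integrate in $\theta$ first. For each of the three priors, the inner integral has the form
\begin{equation}\label{K}
K_m(\beta)=\int_0^\infty\theta^m\prod_{i=1}^n g(x_i)\,\frac{d\theta}{\theta}.
\end{equation}

\begin{lemma}\label{key}
Let $a_1,\dots,a_n\in(-1,1)$, and put $m=\sum_i a_i$ and $Q=\prod_i t_i^{a_i}$. Then there is a finite constant $C$ such that $K_m(\beta)\le C\,Q^{-\beta}$ for all $\beta>0$.
\end{lemma}

\begin{proof}
Since $Q^\beta\theta^m=\prod_i x_i^{a_i}$, we have
\begin{equation}\label{identity}
Q^\beta K_m(\beta)=\int_0^\infty\prod_{i=1}^n\frac{x_i^{1+a_i}}{(1+x_i)^2}\,\frac{d\theta}{\theta}.
\end{equation}
Each factor is at most $1$, because $x^{1+a}\le(1+x)^{1+a}\le(1+x)^2$ for $x>0$ and $|a|<1$. Keeping only the last factor and using $d\theta/\theta=dx_n/x_n$, we bound \eqref{identity} by $C=\int_0^\infty x^{a_n}(1+x)^{-2}\,dx$, which is finite since $|a_n|<1$.
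\end{proof}

\subsection{Jeffreys prior}

The Jeffreys prior is $\pi_J(\beta,\theta)\propto1/(\beta\theta)$ (see Appendix~\ref{app-priors}). By \eqref{likelihood}, its posterior is
\begin{equation}\label{postJ}
p_J(\beta,\theta\mid\boldsymbol t)\propto\beta^{n-1}\theta^{-1}\prod_{i=1}^n g(x_i).
\end{equation}
The integral of $\beta^s\theta^m$ against the right-hand side is
\begin{equation}\label{M}
M(s,m)=\int_0^\infty\beta^{n+s-1}K_m(\beta)\,d\beta,\qquad s\ge0.
\end{equation}
Thus $M(0,0)$ is the normalizing constant, and the posterior moments are $M(s,m)/M(0,0)$. If exponents $a_i\in(-1,1)$ with sum $m$ give $Q>1$, then $K_m$ is bounded by a decaying exponential, by Lemma~\ref{key}, and $M(s,m)<\infty$ for every $s\ge0$. It remains to choose the exponents.

\begin{theorem}\label{main}
Suppose that $n\ge2$ and the observations are not all equal. Then:
\begin{enumerate}
\item[(i)] the posterior \eqref{postJ} is proper, and $E(\beta^s\mid\boldsymbol t)<\infty$ for all $s\ge0$;
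\item[(ii)] if $m>0$ and more than $m$ observations exceed $1$, then $E(\beta^s\theta^m\mid\boldsymbol t)<\infty$ for all $s\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $a_1=-\frac12$, $a_n=\frac12$ and all other $a_i=0$. The sum is $0$, and $Q=\sqrt{t_n/t_1}>1$.

(ii) Let $k>m$ observations exceed $1$. Take $a_i=m/k$ for these and $a_i=0$ for the rest. The sum is $m$, and $Q=\prod_{t_i>1}t_i^{m/k}>1$.
\end{proof}

Part (i) contains Propositions~4.1 and~B.1 of \cite{ramos}. Part (ii) contains their Proposition~B.2, without its requirement of an observation below $1$. Taking $m=1$ and $m=2$ strengthens their Corollary~4.2 in the same way.

\begin{corollary}\label{means}
Let $t_1<t_n$. The posterior mean of $\theta$ is finite if at least two observations exceed $1$, and its posterior variance is finite if at least three do.
\end{corollary}

The weaker hypothesis matters for the two harvester datasets analyzed in \cite{ramos}. In both, the smallest failure time equals $1$, so the moment conditions of that paper are not met. Corollary~\ref{means} shows that the posterior means and standard deviations of $\theta$ estimated there do exist.

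\begin{remark}
Written out for propriety alone, the whole argument is the line
\[
M(0,0)\le\int_0^\infty\beta^{n-1}\Bigl(\frac{t_1}{t_n}\Bigr)^{\beta/2}d\beta\;\int_0^\infty\frac{\sqrt{x}}{(1+x)^2}\,dx<\infty,
\]
which follows from $g(x_1)\le\sqrt{x_1}=(t_1/t_n)^{\beta/2}\sqrt{x_n}$ and $g(x_i)\le1$ for $1<i<n$.
\end{remark}

\subsection{Reference prior}

Let $I$ be the Fisher information matrix, $\psi$ the parameter of interest and $\lambda$ the nuisance parameter. The reference prior used in \cite{ramos} is
\[
\pi_R\propto\bigl(I_{\psi\psi}-I_{\psi\lambda}^2/I_{\lambda\lambda}\bigr)^{1/2}I_{\lambda\lambda}^{1/2}=\sqrt{\det I}.
\]
This is $\pi_J$ for either ordering, so Theorem~\ref{main} applies unchanged.

The theorem also holds for any positive prior bounded by a multiple of $\pi_J$. This covers the version of the reference construction in which the conditional prior of $\lambda$ is first normalized on fixed compact intervals. By \eqref{fisher} below, that version gives $\pi_J$ when $\psi=\beta$, and $(v+u\log^2\theta)^{-1/2}\pi_J$, with constants $u,v>0$, when $\psi=\theta$.

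\subsection{Maximal data information prior (MDIP)}

The MDIP is $\pi_M(\beta,\theta)\propto\beta\,\theta^{1/\beta}$ (see Appendix~\ref{app-priors}).

\begin{proposition}\label{mdip}
The posterior under $\pi_M$ is improper for every sample of size $n\ge1$.
\end{proposition}

\begin{proof}
For fixed $\beta$, the integrand in \eqref{K} is asymptotic to a positive multiple of $\theta^{m-n-1}$ as $\theta\to\infty$. Hence $K_m(\beta)=\infty$ when $m\ge n$. The normalizing constant is $\int_0^\infty\beta^{n+1}K_{1+1/\beta}(\beta)\,d\beta$, and its integrand is therefore infinite for all $\beta\le1/n$.
\end{proof}

\section{Conclusions}

For the Dhillon model, propriety of the Jeffreys posterior and finiteness of its moments reduce to one question: can the order $m$ be written as a sum of exponents $a_i\in(-1,1)$ with $\prod_i t_i^{a_i}>1$? Propriety is the case $m=0$. Two immediate choices of exponents recover the convergence results of \cite{ramos}, with one hypothesis fewer. Appendix~\ref{app-moments} shows that suitable exponents exist whenever the moment is finite, so the factors discarded in Lemma~\ref{key} cost nothing.

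\appendix

\section{Derivation of the Priors}\label{app-priors}

The forms of $\pi_J$ and $\pi_M$ were obtained in \cite{ramos}. We recover them by the usual location--scale calculation. By \eqref{density}, $Z=\log\theta+\beta\log T$ has the standard logistic density $g(e^z)$, which is symmetric, has exponential tails and is free of the parameters. Put $U=-\tanh(Z/2)$ and $V=1+ZU$. Differentiating $l=\log\beta-\log T+\log g(e^Z)$ gives
\[
\theta\,\frac{\partial l}{\partial\theta}=U,
\qquad
\beta\,\frac{\partial l}{\partial\beta}=V-U\log\theta .
\]
Since $U$ is odd in $Z$ and $V$ is even, $E(UV)=0$. With the finite positive constants $u=E(U^2)$ and $v=E(V^2)$, the information in one observation is
\begin{equation}\label{fisher}
I_{\beta\beta}=\frac{v+u\log^2\theta}{\beta^2},\qquad
I_{\beta\theta}=-\frac{u\log\theta}{\beta\theta},\qquad
I_{\theta\theta}=\frac{u}{\theta^2}.
\end{equation}
Hence $\pi_J\propto\sqrt{\det I}=\sqrt{uv}/(\beta\theta)$.

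Next, $E(Z)=0$ gives $E(\log T)=-\beta^{-1}\log\theta$, while $E\{\log g(e^Z)\}$ is a finite constant. The MDIP, defined by $\pi_M\propto\exp E(l)$, is therefore proportional to $\beta\,\theta^{1/\beta}$.

\section{Existence of Posterior Moments}\label{app-moments}

This appendix is not needed for the results of Section~3. It uses the identity \eqref{identity} to decide the finiteness of every moment of $\theta$. For real $m$ with $|m|<n$, define
\[
j=\Bigl\lceil\frac{n-m}{2}\Bigr\rceil,\qquad
b=m-n+2j-1,\qquad
Q_m=t_j^{\,b}\;\frac{\prod_{i>j}t_i}{\prod_{i<j}t_i}.
\]
Then $1\le j\le n$ and $-1\le b<1$. Empty products equal $1$.

\begin{proposition}\label{sharp}
Let $s\ge0$ and $m\in\mathbb R$. Then $M(s,m)<\infty$ if and only if $|m|<n$ and $Q_m>1$.
\end{proposition}

\begin{proof}
For fixed $\beta$, the integrand in \eqref{K} is asymptotic to positive multiples of $\theta^{m+n-1}$ at zero and of $\theta^{m-n-1}$ at infinity. Thus $K_m\equiv\infty$ if $|m|\ge n$.

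Suppose that $|m|<n$. Take $a_i=-1$ for $i<j$, $a_j=b$, and $a_i=1$ for $i>j$. These exponents sum to $m$, and $\prod_i t_i^{a_i}=Q_m$.

If $Q_m>1$, replace each $a_i$ by $(1-\varepsilon)a_i+\varepsilon m/n$, where $0<\varepsilon<1$. The new exponents lie in $(-1,1)$ and sum to $m$. By continuity they give $Q>1$ for small $\varepsilon$, so $M(s,m)<\infty$ by Lemma~\ref{key}.

If $Q_m\le1$, apply \eqref{identity}, which holds for arbitrary real exponents, to the original $a_i$. For $i<j$ the $i$-th factor is $(1+x_i)^{-2}$, which decreases in $x_i$. For $i>j$ it is $x_i^2(1+x_i)^{-2}$, which increases in $x_i$. Since $x_1\le\dots\le x_n$, replacing every $x_i$ by $x_j$ increases no factor. As $1+b+2(n-j)=n+m$, we obtain
\[
K_m(\beta)\ge Q_m^{\beta}K_m(\beta)\ge\int_0^\infty\frac{x^{n+m-1}}{(1+x)^{2n}}\,dx>0 .
\]
This lower bound does not depend on $\beta$, so the integral \eqref{M} diverges.
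\end{proof}

\begin{remark}
If all observations are equal, which includes the case $n=1$, then $Q_0=1$ and the posterior is improper. The hypothesis of Theorem~\ref{main} is therefore necessary. If $n=2$ and $t_1<t_2$, then $Q_1=t_2$, so the posterior mean of $\theta$ is finite exactly when $t_2>1$. Divergence for $t_2<1$ was found by explicit integration in \cite[Remark~1]{ramos}.
\end{remark}

\end{document}
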